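\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\st}[1]{\mathcal{#1}}
\newcommand{\nm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\xs}{\mathbf{x}^{\star}}
\newcommand{\xb}{\overline{\mathbf{x}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tran}{^{\mathrm{T}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\soft}{soft}

\begin{document}

\title{Sharp Accuracy Guarantees for 1-bit Compressive Sensing via Gradient Support Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
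This paper determines the accuracy of Gradient Support Pursuit with bounded thresholding, which Bahmani, Boufounos, and Raj proposed for noisy 1-bit Compressive Sensing (CS). Their guarantee contracts only if the Stable Restricted Hessian constant is below $1.62$, and its error term need not vanish as measurements are added. We raise the threshold to $3$ and replace the error term by the residual of the constrained problem. For 1-bit CS with Gaussian measurements we then remove the Hessian assumption at every noise level, and find the asymptotic worst-case error of the algorithm including its leading constant. Finally, we show that the minimax squared error for $s$-sparse signals in $\mathbb{R}^n$ and $m$ noisy 1-bit measurements is asymptotic to $2s\log(n/s)/(mI_{\mathrm F})$, where $I_{\mathrm F}$ is the Fisher information of one measurement. The algorithm misses this value by a factor of exactly two. Soft thresholding its output once attains the value, without knowledge of the noise level.
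\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} comparator is the simplest device that turns an analog measurement into digital data. In 1-bit Compressive Sensing (CS) \cite{BB08} a sparse signal is estimated from the outputs of such devices, that is, from the signs of linear measurements. If Gaussian noise enters before the comparator, the problem coincides with sparse probit regression. It is then natural to ask whether a tractable algorithm can use all of the information in the likelihood.

Both convex and greedy methods have been analyzed for this problem. Consider $m$ Gaussian measurements of an $s$-sparse unit vector in $\mathbb R^n$ at noise level $\sigma$. The convex program of \cite{PV13} tolerates noise and succeeds once $m$ is of order $s\log(n/s)$. Binary Iterative Hard Thresholding (BIHT) was introduced in \cite{JLBB13}. Without noise, its normalized form has error $s/m$ up to logarithmic factors \cite{MM24}; see \cite{FJPY22} for an earlier bound and \cite{CY24,CMa26} for extensions. With noise, the best guarantee we know of is in \cite{MM25}, where BIHT is shown to have error $s/m+\sqrt{(\sigma+\sigma^2)s/m}$ up to constant and logarithmic factors. For binary regression without sparsity, the dependence of the error on the noise level is studied in \cite{KvdG24,CLM24,CM26}, again up to constants at best. Exact minimax constants under sparsity are known for the Gaussian sequence model \cite{DJHS92} and for unquantized linear regression \cite{SC16,Nda20,GGWM24}. We are not aware of such a result for 1-bit CS.

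Our starting point is \cite{BBR13}, which applies a norm-constrained version of Gradient Support Pursuit (GraSP) \cite{BRB13} to the probit loss. Its main theorem concerns a cost $f$ that has a Stable Restricted Hessian (SRH) with constant $\mu$ in a ball. For each $s$-sparse $\xb$ in the ball, it states that
\begin{equation}\label{eq:old}
\nm{\vc x^{(t+1)}-\xb}_2\le(\mu^2-\mu)\nm{\vc x^{(t)}-\xb}_2+2(\mu+1)\epsilon ,
\end{equation}
where $\epsilon$ measures the size of $\nabla f(\xb)$. This is a contraction for $\mu<(1+\sqrt5)/2$. The SRH of the probit loss is not verified in \cite{BBR13}. Moreover, $\epsilon$ does not vanish at a minimizer where the norm constraint has a positive multiplier, which is the situation in 1-bit CS whenever the signal is stronger than the noise. Related analyses of hard thresholding allow any condition number, but need iterates with more than $s$ non-zero entries \cite{JTK14,dVYG25}. For least squares without a norm constraint GraSP reduces to CoSaMP \cite{NT09}, for which \cite{ZL20} gives a condition corresponding to $\mu<3.08$.

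In this paper we keep the loss and the algorithm of \cite{BBR13}, which are recalled in Sections \ref{sec:form} and \ref{sec:alg}, and strengthen the guarantee. Section \ref{sec:acc} contains four results. Theorem \ref{thm:srh} improves both terms of \eqref{eq:old} for general costs. Theorem \ref{thm:rate} removes the SRH assumption for 1-bit CS, and also the extra logarithmic factors of \cite{MM25} for this noise model. The main results are Theorem \ref{thm:exact}, which gives the worst-case error of the algorithm with its exact constant, and Theorem \ref{thm:minimax}, which gives the exact minimax error and a tractable estimator that attains it. Section \ref{sec:con} concludes, and the proofs are in the appendices.

\paragraph*{Notation}
Vectors are boldface and index sets are calligraphic. We write $[\vc v]_j$ for a best $j$-term approximation of $\vc v$, and $\vc v|_{\st I}$ for the vector obtained by zeroing the entries outside $\st I$. The map $\soft_\tau$ replaces each entry $v_j$ by $\sgn(v_j)(|v_j|-\tau)_+$. The standard normal density and distribution function are $\phi$ and $\Phi$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Throughout, $n\ge4s$ and
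\[
k:=s\log(en/s).
\]

\section{Problem Formulation}\label{sec:form}

Let $\xs\in\mathbb R^n$ be a fixed $s$-sparse unit vector. We observe $\vc a_i$ and
\begin{equation}\label{eq:model}
y_i=\sgn\left(\ip{\vc a_i}{\xs}+\sigma e_i\right),\qquad i=1,\dots,m,
\end{equation}
where $\vc a_i\sim\st N(\vc 0,\vc I)$ and $e_i\sim\st N(0,1)$ are all independent. The Signal-to-Noise Ratio (SNR) is $\eta:=1/\sigma\in(0,\infty]$. Put $\ell:=-\log\Phi$ and $\psi:=-\ell'=\phi/\Phi$. The loss used in \cite{BBR13} is the convex function
\[
f_0(\vc x):=\frac1m\sum_{i=1}^m\ell\left(y_i\ip{\vc a_i}{\vc x}\right),
\]
to be minimized approximately subject to $\nm{\vc x}_0\le s$ and $\nm{\vc x}_2\le r$. The choice analyzed there is $r=1$, whereas we allow $r\ge1$. Over the ball, $\E f_0$ is minimized at $\rho_\star\xs$ (see Lemma \ref{lem:pop}), where
\[
\rho_\star:=\min\{\eta,r\}.
\]

The leading constants are expressed through the following quantity. Let $z$ have density $2\phi(z)\Phi(\eta z)$, which is the law of $y_i\ip{\vc a_i}{\xs}$, and define
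\begin{equation}\label{eq:I}
I(\eta,r):=\frac{\left(\E\left[\rho_\star\ell''(\rho_\star z)+z\psi(\rho_\star z)\right]\right)^2}{\E\,\psi(\rho_\star z)^2}.
\end{equation}
Appendix \ref{app:exact} shows that $I(\eta,r)\asymp\rho_\star^2/(1+\rho_\star)$, and that for $r\ge\eta$ it equals the Fisher information in a direction orthogonal to $\xs$, namely
\begin{equation}\label{eq:IF}
I_{\mathrm F}(\eta):=\eta^2\,\E\,\frac{\phi(\eta G)^2}{\Phi(\eta G)\Phi(-\eta G)},\qquad G\sim\st N(0,1).
\end{equation}
By dominated convergence $I_{\mathrm F}$ is continuous, $I_{\mathrm F}(\eta)/\eta^2\to2/\pi$ as $\eta\to0$, and $I_{\mathrm F}(\eta)/\eta$ tends to $\phi(0)\int\phi^2/(\Phi(1-\Phi))\approx0.72$ as $\eta\to\infty$.

\section{Algorithm}\label{sec:alg}

Given a cost $f$, a sparsity level $s$, and a radius $r>0$, the algorithm of \cite{BBR13} proceeds as follows. Ties are broken arbitrarily.

\medskip
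\noindent\textbf{Algorithm 1} (GraSP with bounded thresholding). Set $\vc x^{(0)}=\vc 0$. For $t=0,1,\dots$
\begin{enumerate}
\item let $\st Z$ index the $2s$ entries of $\nabla f(\vc x^{(t)})$ of largest magnitude;
\item let $\st T=\st T_t:=\st Z\cup\supp(\vc x^{(t)})$;
\item let $\vc b$ minimize $f(\vc x)$ subject to $\supp(\vc x)\subseteq\st T$ and $\nm{\vc x}_2\le r$;
\item let $\st B\subseteq\st T$ index the $s$ entries of $\vc b$ of largest magnitude, and set $\vc x^{(t+1)}=\vc b|_{\st B}$.
\end{enumerate}
\medskip

For 1-bit CS we take $f=f_0$ and estimate $\xs$ by $\widetilde{\vc x}^{(t)}:=\vc x^{(t)}/\Vert\vc x^{(t)}\Vert_2$. We also consider one shrinkage step, applied after the last iteration:
\begin{equation}\label{eq:shrink}
\widehat{\vc x}^{(t)}:=\frac{\soft_{\widehat\tau}(\widetilde{\vc x}^{(t)})}{\nm{\soft_{\widehat\tau}(\widetilde{\vc x}^{(t)})}_2},
\qquad
\widehat\tau^{\,2}:=\frac{2\log(n/s)}{m\,I_{\mathrm F}(\Vert\vc x^{(t)}\Vert_2)}.
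\end{equation}
Here the length of the iterate serves as an estimate of the SNR, so the step has no tuning parameter. If a denominator vanishes, the estimate is defined arbitrarily.

\section{Accuracy Guarantees}\label{sec:acc}

We begin with general costs, under the curvature condition of \cite{BBR13}.

\begin{defn}[Stable Restricted Hessian]
Let $f$ be twice continuously differentiable. For a $4s$-sparse $\vc x$, let $\beta(\vc x)$ and $\alpha(\vc x)$ be the minimum and the maximum of $\bD\tran\nabla^2f(\vc x)\bD$ over unit vectors $\bD$ with $|\supp(\bD)\cup\supp(\vc x)|\le4s$. We say that $f$ has $(\mu,r)$-SRH if $0<\alpha(\vc x)\le\mu\beta(\vc x)$ for all such $\vc x$ with $\nm{\vc x}_2\le r$, where $\mu\ge1$.
\end{defn}

\begin{thm}\label{thm:srh}
Suppose that $f$ has $(\mu,r)$-SRH with $\mu\le3$. Let $\xb$ be $s$-sparse with $\nm{\xb}_2\le r$, and let $\lambda\ge0$ satisfy $\lambda(r-\nm{\xb}_2)=0$. Suppose that
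\[
\nm{[\nabla f(\xb)+\lambda\xb]_{3s}}_2\le\epsilon\,\beta(\vc x)
\]
for all $4s$-sparse $\vc x$ with $\nm{\vc x}_2\le r$. Then the iterates of Algorithm 1 satisfy
\[
\nm{\vc x^{(t+1)}-\xb}_2\le2\,\frac{\mu-1}{\mu+1}\nm{\vc x^{(t)}-\xb}_2+(2+\sqrt3)\,\epsilon .
\]
\end{thm}

The choice $\lambda=0$ gives the $\epsilon$ of \eqref{eq:old}. Both coefficients are then at most those in \eqref{eq:old}, and the contraction extends to all $\mu<3$. The multiplier matters for 1-bit CS. If $r=1<\eta$, Lemma \ref{lem:pop} gives $\E\nabla f_0(\xs)=-\lambda\xs$ with $\lambda>0$. Hence, for $\xb=\xs$ and $m\to\infty$, the error term of \eqref{eq:old} stays bounded away from zero, while the residual in Theorem \ref{thm:srh} tends to zero.

A fixed threshold on $\mu$ is still not enough at high SNR. Theorem \ref{thm:exact} will show that the optimal error requires a radius of order $\eta$, and Lemmas \ref{lem:pop} and \ref{lem:conc} show that the SRH constant of $f_0$ is then at least $c\eta^2$ with high probability. The remaining results make no assumption on the Hessian.

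\begin{thm}\label{thm:rate}
There is an absolute constant $C_0$ with the following property. In the model \eqref{eq:model}, let $\sigma\ge0$, $m\ge C_0(1+\sigma^2)k$, and $1\le r\le m/(C_0k)$. Then with probability at least $1-2e^{-k}$, for all $t\ge1$,
\[
\nm{\widetilde{\vc x}^{(t)}-\xs}_2\le C\left(\frac km\right)^{1-2^{-t}}+C\sqrt{\left(\sigma^2+\sigma+\frac1r\right)\frac km}.
\]
\end{thm}

In particular, the radius $r=m/(C_0k)$, which does not depend on $\sigma$, gives error $O\big(k/m+\sqrt{(\sigma+\sigma^2)k/m}\big)$ after $\lceil\log_2\log_2(m/k)\rceil$ iterations.

To identify the constants, consider any sequence of parameters $(n,s,m,\eta,r,t)$ with $1\le r\le m/(C_0k)$ and $t\ge1+\log_2\log_2(m/k)$, along which
\begin{equation}\label{eq:regime}
s\to\infty,\qquad \frac ns\to\infty,\qquad \left(\rho_\star+\rho_\star^{-2}\right)\frac km\to0 .
\end{equation}
For a fixed finite SNR the last condition says only that $k/m\to0$, but the SNR may also tend to zero or to infinity. The suprema below are over $s$-sparse unit vectors.

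\begin{thm}\label{thm:exact}
Assume \eqref{eq:regime}, and put
\[
\tau^2:=\frac{2\log(n/s)}{m\,I(\eta,r)},\qquad R:=s\tau^2 .
\]
Then the worst-case squared error of Algorithm 1 is asymptotic to $2R$. That is, for every fixed $\varepsilon>0$,
\begin{align*}
\sup_{\xs}\Pr\left\{\Vert\widetilde{\vc x}^{(t)}-\xs\Vert_2^2>(2+\varepsilon)R\right\}&\to0,\\
\sup_{\xs}\Pr\left\{\Vert\widetilde{\vc x}^{(t)}-\xs\Vert_2^2>(2-\varepsilon)R\right\}&\to1 .
\end{align*}
\end{thm}

\begin{thm}\label{thm:minimax}
Assume \eqref{eq:regime} and $r\ge\eta$, so that $R=2s\log(n/s)/(mI_{\mathrm F}(\eta))$. For every fixed $\varepsilon>0$, the estimate \eqref{eq:shrink} satisfies
\[
\sup_{\xs}\Pr\left\{\Vert\widehat{\vc x}^{(t)}-\xs\Vert_2^2>(1+\varepsilon)R\right\}\to0 .
\]
Conversely, with the infimum taken over all estimators, including those that know $\eta$,
\[
\inf_{\check{\vc x}}\ \sup_{\xs}\Pr\left\{\nm{\check{\vc x}-\xs}_2^2>(1-\varepsilon)R\right\}\to1 .
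\]
\end{thm}

Whenever $(\eta+\eta^{-2})k/m\to0$, the radius $r=m/(C_0k)$ eventually exceeds $\max\{1,\eta\}$. One estimator that does not use $\eta$ is therefore asymptotically minimax over this whole range of SNRs. By Theorem \ref{thm:exact}, omitting the shrinkage step doubles the worst-case squared error. Taking $r=1$ costs a further factor of order $\eta$ when $\eta\ge1$.

Theorem \ref{thm:srh} is proved in Appendix \ref{app:srh}, Theorem \ref{thm:rate} in Appendix \ref{app:rate}, and the last two theorems in Appendix \ref{app:exact}. We avoid the SRH by treating the part of the signal missed by $\st T$ as additional Gaussian noise. Step 3 then fits a correctly specified probit model with a lower SNR, and the Hessian has to be controlled only near one deterministic point for each $\st T$.

\section{Conclusion}\label{sec:con}

We strengthened the guarantee of \cite{BBR13} for general costs and, for Gaussian 1-bit CS, replaced it by an unconditional and asymptotically exact one. With one shrinkage step the algorithm attains the minimax error including its constant. Some questions are left open. We do not claim that the threshold $3$ is optimal, and for unconstrained least squares it is slightly below that of \cite{ZL20}. The probabilistic guarantees hold for each fixed signal, not for all signals simultaneously. Finally, when $\eta$ is of order $m/k$ or larger, Theorem \ref{thm:rate} applies but we do not identify the minimax constant.

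\appendices

\section{Proof of Theorem \ref{thm:srh}}\label{app:srh}

In all appendices, $\st S$ is a set of exactly $s$ indices containing the support of the target vector. The first lemma is the usual pairing argument for CoSaMP \cite[Ch.~6]{FR13}, with an allowance for bounded noise.

\begin{lem}\label{lem:pair}
Let $\vc x$ be supported in $\st S$, and let $\bxi$ vanish on $\st S$ with $\nm{\bxi}_\infty\le\tau$. Suppose that $\st A'\subseteq\st A$, $|\st A'|\ge s$, and $\st A'$ indexes the entries of $\vc x+\bxi+\vc d$ that are largest in magnitude within $\st A$. Let $\st M=(\st S\cap\st A)\setminus\st A'$. Then
\[
\nm{\soft_\tau(\vc x)|_{\st M}}_2\le\sqrt2\,\nm{\vc d|_{\st I}}_2
\]
for some $\st I\subseteq\st M\cup\st A'$ with $|\st I|\le2s$.
\end{lem}

\begin{proof}
Since $|\st A'\setminus\st S|\ge s-|\st A'\cap\st S|\ge|\st M|$, there is an injection $\pi:\st M\to\st A'\setminus\st S$. For $j\in\st M$ we have $|x_j|\le\tau+|d_j|+|d_{\pi(j)}|$. Take $\st I=\st M\cup\pi(\st M)$.
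\end{proof}

For Step 1 we use the lemma with $\st A=\supp(\vc x^{(t)})^c$ and $\st A'=\st Z\cap\st A$, so that $\st M=\st S\setminus\st T$. For Step 4 we use $\st A=\st T$ and $\st A'=\st B$. The pruning estimate below is in the spirit of \cite{SL18,ZL20}, but must also handle a radial expansion caused by the norm constraint.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:srh}}]
Put $\delta=(\mu-1)/(\mu+1)\le1/2$, $\vc v=\xb|_{\st T}$, and $\theta=\nm{\xb|_{\st T^c}}_2$. The set $\st U=\st S\cup\st T$ has at most $4s$ elements. For $\vc x$ in the ball and supported in $\st U$, let
\[
L=\frac{1+\mu}2\int_0^1\beta\left(\xb+u(\vc x-\xb)\right)\mathrm du .
\]
The $\st U\times\st U$ block of the Hessian, averaged over this segment, has spectrum in $[(1-\delta)L,(1+\delta)L]$. Since $2/(1+\mu)=1-\delta$, it follows that, with $\kappa=1+\lambda/L$,
\begin{equation}\label{eq:lin}
\nabla f(\vc x)/L=\vc x-\kappa\xb-\vc d,\qquad
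\nm{\vc d|_{\st I}}_2\le\delta\nm{\vc x-\xb}_2+(1-\delta)\epsilon
\end{equation}
for every $\st I\subseteq\st U$ with $|\st I|\le3s$. Take $\vc x=\vc x^{(t)}$. Off its support, $-\nabla f(\vc x)/L=\kappa\xb+\vc d$ with $\kappa\ge1$. Lemma \ref{lem:pair} with $\tau=0$ gives
\begin{equation}\label{eq:sel}
\theta\le\sqrt2\left(\delta\Vert\vc x^{(t)}-\xb\Vert_2+\epsilon\right).
\end{equation}

From now on $L$, $\kappa$, and $\vc d$ refer to \eqref{eq:lin} at $\vc x=\vc b$. We claim that $\vc b=\gamma\vc v+\vc w$ for some $\gamma\ge1$, where
\begin{equation}\label{eq:claim}
\nm{\vc w}_2\le\nm{\vc d|_{\st T}}_2,\qquad
\nm{\vc b-\xb}_2^2\le(1+q)\theta^2+(1-q)\nm{\vc w}_2^2,\qquad q:=\frac{\gamma-1}{\gamma+1}.
\end{equation}
Suppose first that $\lambda\ip{\vc v}{\vc b-\vc v}\le0$. As $\vc v$ is feasible in Step 3, we have $\ip{\nabla f(\vc b)}{\vc b-\vc v}\le0$. Thus
\[
\nm{\vc b-\vc v}_2^2\le\ip{\vc d}{\vc b-\vc v}+(\kappa-1)\ip{\vc v}{\vc b-\vc v}\le\nm{\vc d|_{\st T}}_2\nm{\vc b-\vc v}_2,
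\]
and \eqref{eq:claim} holds with $\gamma=1$.

Otherwise $\nm{\xb}_2=r$, and $\vc b=\gamma\vc v+\vc w$ with $\vc w\perp\vc v$ and $\gamma>1$. Optimality in Step 3 gives $\nabla f(\vc b)|_{\st T}=-\lambda'\vc b$ with $\lambda'\ge0$, so $(1+\lambda'/L)\vc b=\kappa\vc v+\vc d|_{\st T}$. Projecting onto the orthogonal complement of $\vc v$ shows that $\nm{\vc w}_2\le\nm{\vc d|_{\st T}}_2$. The inequality $\nm{\vc b}_2\le\nm{\xb}_2$ reads $(\gamma^2-1)\nm{\vc v}_2^2\le\theta^2-\nm{\vc w}_2^2$. Inserting this in $\nm{\vc b-\xb}_2^2=\theta^2+\nm{\vc w}_2^2+(\gamma-1)^2\nm{\vc v}_2^2$ proves \eqref{eq:claim}.

Next let $\st D=(\st S\cap\st T)\setminus\st B$ and $\st W=\st B\setminus\st S$. Since $|\st W|\ge|\st D|$, we have $\nm{\vc b|_{\st D}}_2\le\nm{\vc b|_{\st W}}_2=\nm{\vc w|_{\st W}}_2$. On $\st D$ we have $\overline x_j=(b_j-w_j)/\gamma$. Using $2/\gamma-1\le1/\gamma$, we obtain
\begin{align*}
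\nm{\vc b|_{\st B}-\xb}_2^2-\nm{\vc b-\xb}_2^2&\le\sum_{j\in\st D}(2b_j\overline x_j-b_j^2)\\
&\le\frac1\gamma\left(\nm{\vc b|_{\st D}}_2^2+2\nm{\vc b|_{\st D}}_2\nm{\vc w|_{\st D}}_2\right)\le\frac2\gamma\nm{\vc w}_2^2 .
\end{align*}
Because $1/\gamma=(1-q)/(1+q)$, this and \eqref{eq:claim} yield
\begin{equation}\label{eq:prune}
\Vert\vc x^{(t+1)}-\xb\Vert_2^2\le(1+q)\theta^2+\frac{(1-q)(3+q)}{1+q}\nm{\vc w}_2^2 .
\end{equation}
Put $w_0=(\nm{\vc w}_2-\epsilon)_+$. By \eqref{eq:lin}, \eqref{eq:claim}, and the triangle inequality,
\[
\nm{\vc w}_2\le\delta\sqrt{(1+q)\theta^2+(1-q)w_0^2}+\epsilon .
\]
Since $\delta\le1/2$, this implies $(3+q)w_0^2\le(1+q)\theta^2$. The coefficient of $\nm{\vc w}_2^2$ in \eqref{eq:prune} is at most $3$, and $\nm{\vc w}_2\le w_0+\epsilon$. Therefore
\[
\Vert\vc x^{(t+1)}-\xb\Vert_2\le\sqrt{(1+q)\theta^2+(1-q)\theta^2}+\sqrt3\,\epsilon=\sqrt2\,\theta+\sqrt3\,\epsilon ,
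\]
and \eqref{eq:sel} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

Two ingredients here have precedents. It is classical that omitting independent normal covariates only rescales a probit model \cite{YG85}. Localizing a maximum likelihood estimate in a norm that discounts the radial direction is the approach of \cite{CLM24} for logistic regression without sparsity.

Call a set $\st T$ \emph{admissible} if $|\st T|\le3s$ and $\theta:=\nm{\xs|_{\st T^c}}_2\le1/2$. To such a set we attach
\[
\vc u=\frac{\xs|_{\st T}}{\sqrt{1-\theta^2}},\quad
\sigma_{\st T}=\sqrt{\frac{\sigma^2+\theta^2}{1-\theta^2}},\quad
\rho=\min\left\{\frac1{\sigma_{\st T}},r\right\},\quad
p=\frac1{1+\rho},\quad
\omega=\sqrt{\frac k{mp}} .
\]
With $\vc q^\perp=\vc q-\ip{\vc q}{\vc u}\vc u$, define a Euclidean norm by
\[
\nm{\vc q}_{\st T}^2:=\Vert\vc q^\perp\Vert_2^2+p^2\ip{\vc q}{\vc u}^2\le\nm{\vc q}_2^2 .
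\]
For one measurement $(\vc a,e,y)$, the variables $G=\ip{\vc a}{\vc u}$ and $\widetilde e=(\ip{\vc a}{\xs|_{\st T^c}}+\sigma e)/\sqrt{\sigma^2+\theta^2}$ are independent standard normals, and $y=\sgn(G+\sigma_{\st T}\widetilde e)$. Thus $z=yG$ has density $2\phi(z)\Phi(z/\sigma_{\st T})$. If $\sigma_{\st T}=0$, we take $\widetilde e=e$ and read $\Phi(z/\sigma_{\st T})$ as the indicator of $z>0$.

We use the following standard properties of the inverse Mills ratio. The function $\psi$ is positive and decreasing. The function $\ell''(v)=\psi(v)(v+\psi(v))$ is positive and continuous, tends to $1$ as $v\to-\infty$, and is $O(e^{-v^2/3})$ as $v\to+\infty$. With $\chi(v):=e^{-(v)_+^2/8}$, we have $\ell''\le C\chi$ and $\psi(v)\le C(1+(-v)_+)\chi(v)$.

\begin{lem}\label{lem:mom}
Let $\nm{\vc q}_{\st T}\le1$ and $Q=\ip{\vc a}{\vc q}$. If $X$ is any of $\psi(\rho z)$, $\psi(\rho z)yQ$, $\ell''(\rho z)Q^2$, and $\chi(\rho z)Q^2$, then $\E|X|^j\le C^jj!\,p$ for all integers $j\ge1$.
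\end{lem}

\begin{proof}
Let $\Lambda=\exp((\widetilde e^{\,2}-\rho^2G^2)/8)$. If $z<0$, then $\rho|G|\le\rho\sigma_{\st T}|\widetilde e|\le|\widetilde e|$. Hence, for either sign of $z$, we have $\chi(\rho z)\le\min\{1,\Lambda\}$ and $(-\rho z)_+\le|\widetilde e|$. It follows that $|X|^j\le C^j\Lambda(1+|\widetilde e|+|Q|)^{2j}$. Now $\E\Lambda=(4/3)^{1/2}(1+\rho^2/4)^{-1/2}\le Cp$. Under the probability measure with density $\Lambda/\E\Lambda$, the variables $G$, $\widetilde e$, and $\langle\vc a,\vc q^\perp\rangle$ are jointly centered Gaussian, with variances at most $5p^2$, $4/3$, and $4/3$. Since $|\ip{\vc q}{\vc u}|\le1/p$, the variance of $Q$ under this measure is at most $C$. The claim follows from the formula for Gaussian moments.
\end{proof}

\begin{lem}\label{lem:pop}
Let $\lambda=\E z\psi(\rho z)$, $J=\E\ell''(\rho z)$, $J'=\E z^2\ell''(\rho z)$, $K=\E\psi(\rho z)^2$, and $\vc H=\E\nabla^2f_0(\rho\vc u)$.
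\begin{enumerate}
\item We have $-\E\nabla f_0(\rho\vc u)=\lambda\vc u+\zeta\,\xs|_{\st T^c}$ with $\zeta\ge1/(\pi\sqrt{1+\sigma^2})$. Moreover $0\le\lambda\le Cp^2$, and $\lambda>0$ exactly when $r<1/\sigma_{\st T}$.
\item We have $J\asymp K\asymp p$ and $J'\asymp p^3$. Every $\vc q$ satisfies $\vc q\tran\vc H\vc q\le Cp\nm{\vc q}_{\st T}^2$. If $\vc q\perp\xs|_{\st T^c}$, then $\vc q\tran\vc H\vc q=J\Vert\vc q^\perp\Vert_2^2+J'\ip{\vc q}{\vc u}^2\ge cp\nm{\vc q}_{\st T}^2$.
\end{enumerate}
\end{lem}

\begin{proof}
All upper bounds follow from Lemma \ref{lem:mom}, the equality $\nm{\vc u}_{\st T}=p$, and the identity $J=K+\rho\lambda$.

We have $-\E\nabla f_0(\rho\vc u)=\E[\psi(\rho z)y\vc a]$. If $\sigma_{\st T}>0$, then $\E[\vc a\mid G,\widetilde e]=G\vc u+\widetilde e\,\xs|_{\st T^c}/\sqrt{\sigma^2+\theta^2}$. This gives the stated form, and integrating over $\widetilde e$ yields
\[
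\zeta=\frac{\E\left[\phi(G/\sigma_{\st T})\left(\psi(\rho G)+\psi(-\rho G)\right)\right]}{\sqrt{\sigma^2+\theta^2}}
\ge\frac{\psi(0)\,\E\phi(G/\sigma_{\st T})}{\sqrt{\sigma^2+\theta^2}}=\frac1{\pi\sqrt{1+\sigma^2}} .
\]
If $\sigma_{\st T}=0$, the second term is absent and we set $\zeta=1$. Next,
\[
\lambda=2\int z\,\phi(z)\phi(\rho z)\left(\frac{\Phi(z/\sigma_{\st T})}{\Phi(\rho z)}-1\right)\mathrm dz .
\]
The integrand vanishes if $\rho=1/\sigma_{\st T}$, and is positive for $z\ne0$ if $\rho<1/\sigma_{\st T}$.

The event $p/2\le z\le p$ has probability at least $\phi(1)p/2$, and on it $0\le\rho z\le1$. This gives the lower bounds on $J$, $K$, and $J'$. Finally, if $\vc q\perp\xs|_{\st T^c}$, then $\langle\vc a,\vc q^\perp\rangle$ is independent of $(G,\widetilde e)$, which gives the formula for $\vc q\tran\vc H\vc q$.
\end{proof}

\begin{lem}\label{lem:conc}
There are an absolute constant $\omega_0>0$ and a fixed function $\varpi$, with $\varpi(\omega)\to0$ as $\omega\to0$, such that the following holds with probability at least $1-e^{-k}$. For all admissible $\st T$ with $\omega\le\omega_0$, and all $8s$-sparse $\vc q$ and $\bD$ with $\nm{\bD}_{\st T}\le\sqrt\omega$,
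\begin{align}
\left|\ip{\nabla f_0(\rho\vc u)-\E\nabla f_0(\rho\vc u)}{\vc q}\right|&\le Cp\,\omega\nm{\vc q}_{\st T},\label{eq:score}\\
\left|\vc q\tran\left(\nabla^2f_0(\rho\vc u+\bD)-\vc H\right)\vc q\right|&\le\varpi(\omega)\,p\nm{\vc q}_{\st T}^2 .\label{eq:hess}
\end{align}
\end{lem}

\begin{proof}
For each admissible $\st T$ and each coordinate subspace of dimension $\min\{8s,n\}$, fix a $1/4$-net of the $\nm{\cdot}_{\st T}$-unit sphere with at most $9^{8s}$ points. Altogether there are at most $e^{Ck}$ pairs of a set and a net point. The supremum of the absolute value of a linear or quadratic form on the sphere is at most twice its maximum on the net \cite[Ch.~4]{Ver18}. Also, the unit ball lies in the convex hull of the net scaled by $2$.

Bernstein's inequality \cite[Thm.~2.10]{BLM13} states that, under the moment bounds of Lemma \ref{lem:mom}, the average of $m$ independent copies of $X$ is within $C(\sqrt{pv/m}+v/m)$ of $\E X$ with probability at least $1-2e^{-v}$. Take $v$ to be a large multiple of $k$, so that this deviation is at most $Cp\omega$. By a union bound, with probability at least $1-e^{-k}/2$ we obtain \eqref{eq:score} and, for all $8s$-sparse $\vc q$ with $\nm{\vc q}_{\st T}\le1$,
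\begin{equation}\label{eq:center}
\left|\vc q\tran\left(\nabla^2f_0(\rho\vc u)-\vc H\right)\vc q\right|\le Cp\omega,\qquad
\frac1m\sum_i\chi(\rho z_i)\ip{\vc a_i}{\vc q}^2\le Cp .
\end{equation}

To move away from $\rho\vc u$, let $L=\omega^{-1/4}\ge3$ and $h_i=1+\rho|G_i|$, and consider the convex function
\[
F(\vc q)=\frac1m\sum_i\left(\left|\ip{\vc a_i}{\vc q}\right|-Lh_i\right)_+^2 .
\]
Fix $\vc q$ with $\nm{\vc q}_{\st T}=2$. Let $X$ be one summand, and let $Y=|\langle\vc a,\vc q^\perp\rangle|+2|G|$. Then $|\ip{\vc a}{\vc q}|\le Y+2\rho|G|$. Hence $X\le Y^2$, and $X=0$ unless $Y\ge L+\rho|G|$. Consequently
\[
\E e^{X/64}-1\le\E e^{(2Y^2-L^2-\rho^2G^2)/64}\le Cp\,e^{-L^2/64}.
\]
The last step uses $Y^2/32\le\langle\vc a,\vc q^\perp\rangle^2/16+G^2/4$, where $\langle\vc a,\vc q^\perp\rangle$ is independent of $G$ and has variance at most $4$. By Markov's inequality, $F(\vc q)\le Cpe^{-L^2/64}+64v/m$ with probability at least $1-e^{-v}$. We take a union bound over the scaled nets and use convexity. With probability at least $1-e^{-k}/2$, for all $8s$-sparse $\vc q$ with $\nm{\vc q}_{\st T}\le1$,
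\begin{equation}\label{eq:tail}
F(\vc q)\le Cp\left(e^{-L^2/64}+\omega^2\right).
\end{equation}

Now let $\bD=\sqrt\omega\,\vc q'$ with $\nm{\vc q}_{\st T},\nm{\vc q'}_{\st T}\le1$, and write $Q_i=\ip{\vc a_i}{\vc q}$ and $Q_i'=\ip{\vc a_i}{\vc q'}$. In view of \eqref{eq:center}, it remains to bound
\[
\frac1m\sum_i\left|\ell''(\rho z_i+\sqrt\omega\,y_iQ_i')-\ell''(\rho z_i)\right|Q_i^2 .
\]
If $|Q_i'|>2Lh_i$, then $Q_i^2\le4(\max\{|Q_i|,|Q_i'|\}-Lh_i)^2$. Since $\ell''$ is bounded, these indices contribute at most $C(F(\vc q)+F(\vc q'))$. For the other indices the argument of $\ell''$ moves by at most $2\omega^{1/4}(1+|\rho z_i|)$. By \eqref{eq:center} they contribute at most $Cp\,\varpi_0(2\omega^{1/4})$, where
\[
\varpi_0(\varepsilon):=\sup\left\{|\ell''(v')-\ell''(v)|/\chi(v)\ :\ |v'-v|\le\varepsilon(1+|v|)\right\}.
\]
We have $\varpi_0(\varepsilon)\to0$ as $\varepsilon\to0$. Indeed, uniformly in $\varepsilon\le1/8$, the ratio tends to zero as $v\to-\infty$ because $\ell''\to1$, and as $v\to+\infty$ because then $v'\ge3v/4$ and the ratio is $O(e^{-v^2/16})$. On compact sets we use uniform continuity. Together with \eqref{eq:tail}, this proves \eqref{eq:hess} with $\varpi(\omega)=C\big(\omega+e^{-1/(64\sqrt\omega)}+\varpi_0(2\omega^{1/4})\big)$.
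\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rate}}]
Let $V=\sigma^2+\sigma+1/r$. The constants $C,c$ below do not depend on $C_0$. For an admissible $\st T$ we have $\sigma\le1/\rho\le2(\sigma+\theta)+1/r$. Hence
\begin{equation}\label{eq:small}
\omega^2\le\frac{2rk}m\le\frac2{C_0},\qquad
\left(\frac\omega\rho\right)^2=\frac km\left(\frac1{\rho^2}+\frac1\rho\right)\le C\,\frac km\,(V+\theta)\le\frac C{C_0}.
\end{equation}
We take $C_0$ large and work on the event of Lemma \ref{lem:conc}. That event covers all admissible sets at once, so it may be used for sets that depend on the data. Suppose that $\st T=\st T_t$ is admissible, and write $\vc x=\vc x^{(t+1)}$.

\emph{Minimization and pruning.} The point $\rho\vc u$ is feasible in Step 3. If $\rho\vc u+\bD$ is also feasible, then $\ip{\E\nabla f_0(\rho\vc u)}{\bD}=-\lambda\ip{\vc u}{\bD}\ge0$, because $\lambda>0$ forces $\rho=r$. If moreover $\nm{\bD}_{\st T}\le\sqrt\omega$, then Taylor's formula and Lemmas \ref{lem:pop} and \ref{lem:conc} give
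\[
f_0(\rho\vc u+\bD)-f_0(\rho\vc u)\ge-Cp\omega\nm{\bD}_{\st T}+cp\nm{\bD}_{\st T}^2 .
\]
By convexity, $f_0\le f_0(\rho\vc u)$ on the segment from $\rho\vc u$ to $\vc b$. Every point of this segment within distance $\sqrt\omega$ of $\rho\vc u$ is therefore within distance $C\omega<\sqrt\omega$, and so $\nm{\vc b-\rho\vc u}_{\st T}\le C\omega$. Since $\vc u$ is $s$-sparse, $\nm{\vc b-\vc x}_2\le\Vert\vc b^\perp\Vert_2\le C\omega$. Thus
\begin{equation}\label{eq:loc}
\nm{\vc b-\rho\vc u}_{\st T}+\nm{\vc x-\rho\vc u}_{\st T}\le C\omega .
\end{equation}
By \eqref{eq:small}, $\omega/(p\rho)=\omega+\omega/\rho$ is small. Hence $\ip{\vc x}{\vc u}\ge\rho-C\omega/p\ge\rho/2$, and
\begin{equation}\label{eq:angle}
\Vert\widetilde{\vc x}^{(t+1)}-\vc u\Vert_2\le\frac{\Vert\vc x^\perp\Vert_2}{\ip{\vc x}{\vc u}}\le\frac{C\omega}\rho,\qquad \nm{\vc u-\xs}_2\le2\theta .
\end{equation}

\emph{The next selection.} Let $\vc q$ be a $2s$-sparse unit vector that vanishes on $\supp(\vc x)$. By \eqref{eq:angle}, $|\ip{\vc u}{\vc q}|\le C\omega/\rho$. The Hessians of $f_0$ are positive semidefinite. So the Cauchy--Schwarz inequality, Lemma \ref{lem:pop}, \eqref{eq:hess}, and \eqref{eq:loc} give $|\ip{\nabla f_0(\vc x)-\nabla f_0(\rho\vc u)}{\vc q}|\le Cp\omega$. With \eqref{eq:score} and Lemma \ref{lem:pop} we get
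\[
\left|\ip{-\nabla f_0(\vc x)/\zeta-\xs}{\vc q}\right|\le\left(1+\frac\lambda\zeta\right)|\ip{\vc u}{\vc q}|+\frac{Cp\omega}\zeta\le\frac{C\omega}\rho .
\]
Here $\lambda/\zeta\le C$ because $\lambda>0$ forces $\sigma<1/r\le1$, and $p/\zeta\le\pi(1+\sigma)/(1+\rho)\le\pi/\rho$ because $\rho\sigma\le1$. Write $\theta_t=\Vert\xs|_{\st T_t^c}\Vert_2$. Lemma \ref{lem:pair} with $\tau=0$ now gives
\begin{equation}\label{eq:next}
\theta_{t+1}\le C\omega/\rho .
\end{equation}

\emph{The recursion.} The vector $-\nabla f_0(\vc 0)=\psi(0)m^{-1}\sum_iy_i\vc a_i$ has mean $(2/\pi)(1+\sigma^2)^{-1/2}\xs$. For a unit vector $\vc q$, the variable $y_i\ip{\vc a_i}{\vc q}$ has the same magnitude as a standard normal. The sub-Gaussian tail bound and a union bound over nets, as above, show that the $2s$ largest entries of the deviation from the mean have norm at most $C\sqrt{k/m}$, with probability at least $1-e^{-k}$. On this event Lemma \ref{lem:pair} gives $\theta_0^2\le C(1+\sigma^2)k/m$.

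Let $h=C_1k/m$ with a large absolute constant $C_1$, and put
\[
A_t=\max\left\{\sqrt{hV},\ h^{1-2^{-t-1}}\right\}.
\]
Then $\theta_0\le A_0$, and $A_{t+1}\le A_t\le1/2$ for $C_0$ large. Suppose that $\theta_t\le A_t$. Then $\st T_t$ is admissible, and by \eqref{eq:small} the quantities $C\omega/\rho$ in \eqref{eq:angle} and \eqref{eq:next} are at most $\sqrt{h\max\{V,A_t\}}$. This is at most $A_{t+1}$, since $\sqrt{h\sqrt{hV}}\le\max\{h,\sqrt{hV}\}$. By induction, for all $t\ge0$,
\begin{equation}\label{eq:At}
\theta_t\le A_t,\qquad\Vert\widetilde{\vc x}^{(t+1)}-\xs\Vert_2\le3A_t ,
\end{equation}
which proves the theorem.
\end{proof}

\section{Proofs of Theorems \ref{thm:exact} and \ref{thm:minimax}}\label{app:exact}

We assume \eqref{eq:regime} and consider an arbitrary sequence of signals, so that all conclusions are uniform in $\xs$. For random quantities, $o(\cdot)$ is understood in probability. We work on the event of Theorem \ref{thm:rate}, whose hypotheses eventually hold because $\sigma\le1/\rho_\star$.

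The set $\st S$ is admissible, with $\vc u=\xs$ and $\rho=\rho_\star$. We write $p_\star,\omega_\star$ for its values of $p,\omega$, and in this appendix $\lambda,J,J',K,\vc H$ always refer to $\st S$. By \eqref{eq:regime}, both $\omega_\star$ and $\omega_\star/\rho_\star$ tend to zero, and hence $\omega_\star/p_\star=o(\rho_\star)$. Lemma \ref{lem:pop} gives $\rho_\star J+\lambda\asymp\rho_\star p_\star$, since $\lambda>0$ only if $\rho_\star=r\ge1$. Therefore
\begin{equation}\label{eq:scale}
I(\eta,r)=\frac{(\rho_\star J+\lambda)^2}K\asymp\rho_\star^2p_\star,\qquad \sqrt R\asymp\frac{\omega_\star}{\rho_\star}\to0 .
\end{equation}
If $r\ge\eta$, then $\lambda=0$ and $J=K=2\E[\phi(\eta G)^2/\Phi(\eta G)]$. Symmetrizing in $G$ shows that $I(\eta,r)=\eta^2J=I_{\mathrm F}(\eta)$.

The next lemma says that the last iteration effectively acts on the signal plus white noise. Let $\st Z,\st T,\vc b,\st B$ belong to the iteration that produces $\vc x^{(t)}$ from $\vc x^{(t-1)}$, and let $\nu^2=1/(mI(\eta,r))$.

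\begin{lem}\label{lem:white}
We have $\Vert\vc x^{(t)}\Vert_2=(1+o(1))\rho_\star$. Furthermore, on an enlarged probability space there is $\vc g\sim\st N(\vc 0,\vc I)$ with the following property. Let $\bxi$ vanish on $\st S$, and elsewhere equal $\nu\vc g$ clipped entrywise to $[-\tau,\tau]$. Then for $\vc w\in\{\vc x^{(t-1)},\vc b\}$, with probability tending to one, $\vc w-\nabla f_0(\vc w)/J$ is a positive multiple of
\[
\xs+\bxi+\vc d_{\vc w},\qquad\text{where }\nm{[\vc d_{\vc w}]_{4s}}_2=o(\sqrt R).
\]
\end{lem}

\begin{proof}
Let $\st T'$ be either $\st T_{t-2}$ or $\st T_{t-1}$, with parameters $\theta,\vc u,\rho,p,\omega$. We have $V\le\rho_\star^{-2}+2\rho_\star^{-1}$ and $k/m\le\omega_\star/\rho_\star$. So \eqref{eq:At} and the lower bound on $t$ give $\theta\le C\omega_\star/\rho_\star$. By the definition of $\rho$,
\[
1\ge\frac\rho{\rho_\star}\ge\sqrt{\frac{1-\theta^2}{1+\rho_\star^2\theta^2}}\ge1-(1+\rho_\star^2)\theta^2 .
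\]
Thus $\omega\le\omega_\star$, and
\[
\nm{\rho\vc u-\rho_\star\xs}_{\st S}\le\rho\nm{\vc u-\xs}_2+p_\star(\rho_\star-\rho)\le2\rho_\star\theta+\rho_\star(1+\rho_\star)\theta^2\le C\omega_\star .
\]
In particular $(1+\rho)\nm{\vc u}_{\st S}\le1+p_\star\rho_\star+C\omega_\star\le3$. This says that $\nm{\vc u}_{\st S}\le3p$, and it implies $\nm{\cdot}_{\st S}\le4\nm{\cdot}_{\st T'}$. By \eqref{eq:loc},
\begin{equation}\label{eq:near}
\nm{\vc w-\rho_\star\xs}_{\st S}\le C\omega_\star\quad\text{for }\vc w\in\{\vc x^{(t-1)},\vc b,\vc x^{(t)}\}.
\end{equation}
Hence $\nm{\vc w-\rho_\star\xs}_2\le C\omega_\star/p_\star=o(\rho_\star)$, which proves the first claim.

Put $\bD=\vc w-\rho_\star\xs$, a $4s$-sparse vector. On a coordinate subspace of dimension $8s$, the bound \eqref{eq:hess} on a symmetric quadratic form also bounds the associated bilinear form. Integrating along the segment and using \eqref{eq:near} and $J\asymp p_\star$, we get
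\[
\vc w-\frac{\nabla f_0(\vc w)}J=\rho_\star\xs+\left(\vc I-\frac{\vc H}J\right)\bD-\frac{\nabla f_0(\rho_\star\xs)}J+\vc d',\qquad\nm{[\vc d']_{4s}}_2\le C\varpi(\omega_\star)\omega_\star .
\]
By Lemma \ref{lem:pop}, $(\vc I-\vc H/J)\bD=(1-J'/J)\ip{\bD}{\xs}\xs=o(\rho_\star)\xs$. By \eqref{eq:score}, the component of $-\nabla f_0(\rho_\star\xs)/J$ along $\xs$ is $\lambda/J+O(p_\star\omega_\star)=\lambda/J+o(\rho_\star)$.

The vectors $y_i\vc a_i^\perp$ are independent standard Gaussian vectors in the orthogonal complement of $\xs$, and they are independent of the $z_i$. Hence the orthogonal component of $-\nabla f_0(\rho_\star\xs)$ equals $(\widehat K/m)^{1/2}\vc g^\perp$, where $\widehat K=m^{-1}\sum_i\psi(\rho_\star z_i)^2$ and $\vc g$ is completed by an independent standard normal along $\xs$. By Lemma \ref{lem:mom}, the variance of $\widehat K$ is at most $Cp_\star/m=o(p_\star^2)$. Thus $\widehat K=(1+o(1))K$.

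Collecting terms and using \eqref{eq:scale} and $\nu\ip{\vc g}{\xs}=o(1)$, we find that $\vc w-\nabla f_0(\vc w)/J$ is a scalar $(1+o(1))(\rho_\star+\lambda/J)$ times
\[
\xs+(1+o(1))\nu\vc g+\vc d'',\qquad\nm{[\vc d'']_{4s}}_2=o(\sqrt R).
\]
For $l\ge0$ we have $\E(|g_1|-l)_+^2=2\int_0^\infty v^2\phi(v+l)\,\mathrm dv\le e^{-l^2/2}$. With $l=\tau/\nu=\sqrt{2\log(n/s)}$ this gives $\E\nm{\nu\vc g-\bxi}_2^2\le2s\nu^2=o(R)$. Since also $\nm{[\bxi]_{4s}}_2\le2\sqrt R$, we may replace $(1+o(1))\nu\vc g$ by $\bxi$.
\end{proof}

Both lower bounds use the block prior familiar from linear models \cite{SC16}, with one large entry added to fix the norm. Fix $\gamma\in(0,1/6)$ and let $h=(1-6\gamma)\tau$. Choose $s-1$ disjoint blocks in $\{2,\dots,n\}$, each of size $N=\lfloor(n-1)/(s-1)\rfloor$, and note that $\log N\sim\log(n/s)$. With $\vc e_j$ the standard basis vectors, consider the signals
\begin{equation}\label{eq:hard}
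\xs=\sqrt{1-(s-1)h^2}\,\vc e_1+h\sum_{l=1}^{s-1}\vc e_{j_l},\qquad j_l\text{ in block }l .
\end{equation}
They are well defined because $R\to0$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:exact}}]
By Lemma \ref{lem:white}, off the support of $\vc x^{(t-1)}$ the gradient used in Step 1 is proportional to $\xs+\bxi+\vc d_{\vc x^{(t-1)}}$. Since $\nabla f_0(\vc b)|_{\st T}$ is a non-positive multiple of $\vc b$, the lemma also shows that $\vc b$ is a positive multiple of $(\xs+\bxi+\vc d_{\vc b})|_{\st T}$. Therefore
\[
\widetilde{\vc x}^{(t)}=\vc v/\nm{\vc v}_2,\qquad\vc v:=(\xs+\bxi+\vc d_{\vc b})|_{\st B}.
\]
Applying Lemma \ref{lem:pair} to Steps 1 and 4 gives
\begin{equation}\label{eq:miss}
\nm{\soft_\tau(\xs)|_{\st S\setminus\st B}}_2=o(\sqrt R).
\end{equation}
Hence $\Vert\xs|_{\st S\setminus\st B}\Vert_2\le(1+o(1))\sqrt R$. Also $\nm{\bxi|_{\st B}}_2\le\sqrt R$, and these two vectors have disjoint supports. So $\nm{\vc v-\xs}_2^2\le(2+o(1))R$, and $\nm{\vc v}_2=1+o(1)$. The upper bound follows from the identity
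\begin{equation}\label{eq:norm}
\nm{\vc v-\xs}_2^2=(\nm{\vc v}_2-1)^2+\nm{\vc v}_2\nm{\vc v/\nm{\vc v}_2-\xs}_2^2 .
\end{equation}

For the lower bound, take $\xs$ as in \eqref{eq:hard}. Call an index \emph{regular} if it is not $1$ and both vectors $\vc d_{\vc w}$ have magnitude at most $\gamma\tau$ there. By Lemma \ref{lem:white}, only $o(s)$ indices are not regular. The number of $j$ with $|\xi_j|\ge(1-\gamma)\tau$ is binomial with mean $2(n-s)\Phi\big(-(1-\gamma)\sqrt{2\log(n/s)}\big)$, and this mean divided by $s$ tends to infinity. With probability tending to one, some such $j$ is therefore regular and lies outside $\st T$.

Step 1 did not select this $j$. So every regular $i\in\st Z\setminus\supp(\vc x^{(t-1)})$ has $|x_i^\star+\xi_i|\ge(1-3\gamma)\tau$, and there are at least $s-o(s)$ such $i$. At each of them $\xs+\bxi+\vc d_{\vc b}$ has magnitude at least $(1-4\gamma)\tau$. Step 4 keeps the largest entries, so $\vc v$ has $s-o(s)$ entries of at least this magnitude. On the other hand, $|v_i|\le(1-5\gamma)\tau$ at every regular $i\in\st S$. Thus $s-o(s)$ of the large entries of $\vc v$ lie outside $\st S$, and $|\st B\cap\st S|=o(s)$. Adding the errors on $\st B\setminus\st S$ and on $\st S\setminus\st B$ gives
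\[
\Vert\widetilde{\vc x}^{(t)}-\xs\Vert_2^2\ge(2-o(1))(1-6\gamma)^2R .
\]
It remains to take $\gamma$ small.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:minimax}}]
Here $\rho_\star=\eta$, so $\Vert\vc x^{(t)}\Vert_2=(1+o(1))\eta$ by Lemma \ref{lem:white}. The continuity of $I_{\mathrm F}$ and its two limits noted after \eqref{eq:IF} imply that $\widehat\tau=(1+o(1))\tau$. With $\vc v$ as above, $\widehat{\vc x}^{(t)}$ is the normalization of $\soft_{\tau'}(\vc v)$, where $\tau'=\widehat\tau\nm{\vc v}_2=(1+o(1))\tau$. Soft thresholding is $1$-Lipschitz in each entry and in the threshold, and $|\st B|=s$. So, up to errors of norm $o(\sqrt R)$, the vector $\soft_{\tau'}(\vc v)$ equals
\[
\soft_\tau\left((\xs+\bxi)|_{\st B}\right)=\soft_\tau(\xs)|_{\st B}.
\]
By \eqref{eq:miss}, this is within $o(\sqrt R)$ of $\soft_\tau(\xs)$. Since $\nm{\soft_\tau(\xs)-\xs}_2^2\le s\tau^2=R$, the upper bound follows from \eqref{eq:norm} applied to $\soft_{\tau'}(\vc v)$.

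For the converse, draw the indices in \eqref{eq:hard} independently and uniformly. Fix one block, and condition on the indices in the other blocks. Let $P_j$ be the law of the data when the index in this block is $j$. Let $P_0$ be the law under which $\Pr\{y\mid\vc a\}=\Phi(\eta y\ip{\vc a}{\xs-h\vc e_j})$; it does not depend on $j$. By Taylor's formula,
\begin{align*}
\log\frac{\mathrm dP_j}{\mathrm dP_0}&=m\left(f_0(\eta\xs-\eta h\vc e_j)-f_0(\eta\xs)\right)\\
&=-m\eta h\ip{\nabla f_0(\eta\xs)}{\vc e_j}+\tfrac12m\eta^2h^2\,\vc e_j\tran\nabla^2f_0(\eta\xs+\bD)\vc e_j ,
\end{align*}
where $\bD$ is a multiple of $\vc e_j$ with $\nm{\bD}_2\le\eta h\le C\omega_\star$.

Under $P_j$, the first term has mean zero by Lemma \ref{lem:pop}, and variance at most $Cm\eta^2h^2p_\star\le C\log N$ by Lemma \ref{lem:mom}. By Lemmas \ref{lem:pop} and \ref{lem:conc}, the Hessian entry is $J(1-h^2)+J'h^2+o(p_\star)=(1+o(1))J$. As $\eta^2J=I_{\mathrm F}(\eta)$, the log-likelihood ratio equals $((1-6\gamma)^2+o(1))\log N$. In particular $\mathrm dP_j/\mathrm dP_0\le N^{1-\gamma}$ with $P_j$-probability $1-o(1)$, uniformly in all the indices.

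Given an estimator $\check{\vc x}$, let $\st L$ index its $\lceil4/\gamma^2\rceil$ entries of largest magnitude in the block. Suppose that its error on the block is less than $(1-\gamma)h$. Then $\check x_j>\gamma h$, and the restriction of $\check{\vc x}$ to the block has norm less than $2h$. These two facts force $j\in\st L$. However,
\[
\frac1N\sum_jP_j\{j\in\st L\}\le o(1)+N^{-\gamma}\sum_jP_0\{j\in\st L\}=o(1)+N^{-\gamma}\lceil4/\gamma^2\rceil\to0,
\]
uniformly over estimators. By Markov's inequality, with probability tending to one under the prior, all but $o(s)$ blocks have error at least $(1-\gamma)h$. In that case
\[
\nm{\check{\vc x}-\xs}_2^2\ge(1-o(1))(1-\gamma)^2(1-6\gamma)^2R .
\]
The supremum over $\xs$ is at least the average over the prior, so taking $\gamma$ small completes the proof.
\end{proof}

\end{document}
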